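# Hardness of approximating Steiner multicuts and feasible cuts beyond the logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected graph with $n$ nodes and nonnegative edge capacities, together with $k$ commodities. Each commodity is a set of nodes of unrestricted size, and $T$ nodes belong to at least one commodity. The Steiner multicut problem asks for a cheapest set of edges whose removal disconnects every commodity. It has an $O(\log k\log T)$-approximation algorithm, and it inherits a logarithmic lower bound from set covering. We show that, unless **NP** has quasi-polynomial algorithms, no polynomial algorithm achieves a guarantee of $O((\log(k+T))^{7/6-\epsilon})$ or of $O((\log(k+n))^{11/10-\epsilon})$, for any fixed $\epsilon>0$. The same bounds hold for the minimum-capacity feasible $v^*$-cut problem and the minimum-ratio feasible cut problem, again with commodities of unrestricted size.

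**Key words.** Steiner multicut, feasible cut, set covering problem, hardness of approximation, hyperplane arrangement

## 1 Introduction

Many cut problems are approximated in two stages. One first approximates a ratio problem, and then calls the ratio algorithm repeatedly, in the manner of the greedy heuristic for set covering. The resulting guarantee is the product of two losses. Yu and Cheriyan [YC 95] develop this scheme for multicuts. We show that, when the commodities may be large, a product of this kind is unavoidable unless **NP** has quasi-polynomial algorithms.

Let $G=(V,E)$ be an undirected graph with capacities $u:E\to\Re_+$ and commodities $S_1,\dots,S_k\subseteq V$. Write $T=|\bigcup_iS_i|$ and $t=\max_i|S_i|$. Klein et al [KPRT 97] introduced the Steiner multicut problem and obtained a guarantee of $O(\log T\log k\log kt)$. The scheme of [YC 95] gives $O(\min(t,\log kt)\log T\log k)$. It also turns an $\alpha$-approximation for the minimum-ratio feasible cut problem into a $2\alpha(1+\ln T)$-approximation for multicuts. Work on the more general requirement cut problem [NR 10, GNR 10] lowered the guarantee to $O(\log k\log T)$.

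On the negative side, the problem on a star already contains set covering, which gives a lower bound of $\Omega(\log k)$ [NR 10]. For $t=2$ every constant factor is **NP**-hard, by [CKKRS 06] and the recent proof of the Unique Games Conjecture [OAI 26a]. We know of no published lower bound of larger than logarithmic order.

Our main result, Theorem 2.1, raises the exponent of the logarithm to $7/6-\epsilon$ in terms of $k+T$, and to $11/10-\epsilon$ in terms of $k+n$. It assumes that **NP** has no quasi-polynomial algorithms. In particular, the factor $\log T$ in the guarantee $O(\log k\log T)$ cannot be replaced by $(\log T)^{1/6-\epsilon}$. The theorem also covers two feasible cut problems of [YC 95]. Our commodities are large, so the theorem says nothing about the case $t=2$.

In Section 2, we derive the theorem by multiplying the set covering gap with a gap for a rooted ratio problem. Sections 3 and 4 establish the second gap. There, the nonterminal nodes are cells of hyperplane arrangements, with hyperplanes indexed by the locally valid labelings of a game. The boundary of any cut consists of pieces of these hyperplanes, and so every cut yields a weighted collection of valid labelings.

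The closest earlier constructions are the constant-factor hardness proofs for Min-UnCut [OAI 26b] and for uniform sparsest cut [OAI 26c]. The first uses Gaussian threshold queries, resampled data, and a single-entry test that controls the gradient of a smoothed cut. Our facet edges play the role of that test. The second identifies equal functions and keeps every error proportional to the size of the cut, as we must. We use no theorem from either paper. Section 3.1 is an instance of the method of Dinur and Steurer [DS 14]. Giving every pair of players its own game is an idea of Chuzhoy and Naor [CN 07].

### 1.1 Notation

We write $n=|V|$ and $Q=\bigcup_iS_i$. The nodes of $Q$ are the *terminals*. For $X\subseteq V$, $\delta(X)$ is the set of edges with exactly one end in $X$, and $u(\delta(X))$ is their total capacity. Logarithms are to base 2, and $[R]=\{1,\dots,R\}$. The Euclidean norm is $\|\cdot\|$, and the sum of absolute values is $\|\cdot\|_1$. The class of languages decidable in deterministic time $2^{(\log N)^{O(1)}}$ on inputs of length $N$ is denoted by **QP**.

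## 2 Steiner multicuts and feasible cuts

A set of nodes is *feasible* if no commodity is a subset of it. We study three problems.

**(MC):** (*Steiner multicut*) Minimize $u(F)$ over the sets $F\subseteq E$ such that every component of $G\setminus F$ is feasible.

**(FC):** (*minimum-capacity feasible $v^*$-cut*) Given a node $v^*$, minimize $u(\delta(S))$ over the feasible sets $S$ that contain $v^*$.

**(FR):** (*minimum-ratio feasible cut*) Minimize $u(\delta(S))/|S\cap Q|$ over the feasible sets $S$ that meet $Q$.

**Theorem 2.1** *Fix $\epsilon>0$, and assume $\mathbf{NP}\not\subseteq\mathbf{QP}$. With commodities of unrestricted size, none of (MC), (FC) and (FR) has a polynomial algorithm with approximation guarantee*

*(a) $O((\log(k+T))^{7/6-\epsilon})$, or*

*(b) $O((\log(k+n))^{11/10-\epsilon})$.*

The proof has two ingredients. The first is proved in Sections 3 and 4.

**Theorem 2.2** *Let $\varphi$ be a 3CNF formula of sufficiently large length $N$, and let $R=\lceil\log N\rceil$. In deterministic time $2^{R^{O(1)}}$ one can construct a graph $H$ with nonnegative rational capacities, a root $v^*$, and a family of node sets avoiding $v^*$, called groups. There is a probability distribution on the groups such that the following hold.*

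1. *The number of groups, and the number of nodes lying in groups, are $2^{O(R^3\log^3R)}$. The graph has $2^{O(R^5\log^3R)}$ nodes.*
2. *If $\varphi$ is satisfiable, then some set $X\not\ni v^*$ meets every group and has $u(\delta(X))=O(\log^{3/2}R)$.*
3. *If $\varphi$ is unsatisfiable, then every set $X\not\ni v^*$ satisfies*
$$u(\delta(X))\ \ge\ \Omega(\sqrt R)\cdot\Pr[\text{a random group meets }X].$$

The second ingredient is the logarithmic hardness of set covering, in its gap form.

**Proposition 2.3** [RS 97, DS 14] *There is a polynomial algorithm that maps a 3CNF formula of length $M$ to a set covering instance and an integer $\kappa\ge1$, with the following property. If the formula is satisfiable, then $\kappa$ sets suffice to cover all elements. Otherwise, every cover has $\Omega(\kappa\log M)$ sets.*

**Proof** (Theorem 2.1) Given $\varphi$, construct $H$. Put $s=R^3$ for part (a), and $s=R^5$ for part (b). Apply Proposition 2.3 to the conjunction of $2^s$ disjoint copies of $\varphi$. This gives a set covering instance of size $2^{O(s)}$ with gap $\Omega(s)$.

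For each set $A$ of this instance take a copy $H_A$ of $H$, and identify all the roots into one node $v^*$. Let $\Gamma_A$ denote the copy of a group $\Gamma$ in $H_A$. For each element $e$ and each group $\Gamma$, create the commodity
$$\{v^*\}\ \cup\ \bigcup_{A\ni e}\Gamma_A .$$

*Problems (MC) and (FC).* Every commodity contains $v^*$. Hence $F$ is a multicut exactly when the component of $v^*$ in $G\setminus F$ is feasible. Both problems therefore have the same optimal value, namely the minimum of $u(\delta(X))$ over the sets $X\not\ni v^*$ that meet every commodity.

Suppose that $\varphi$ is satisfiable. Take a cover with at most $\kappa$ sets, and use the node set of Theorem 2.2(2) in the corresponding copies. The union meets every commodity, and its cut has capacity at most
$$Y=O(\kappa\log^{3/2}R).$$

Suppose that $\varphi$ is unsatisfiable, and let $X\not\ni v^*$ meet every commodity. For each group $\Gamma$, the sets $A$ with $X\cap\Gamma_A\neq\emptyset$ form a cover. Averaging over $\Gamma$ gives
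$$\sum_A\Pr[X\cap\Gamma_A\ne\emptyset]=\Omega(\kappa s).$$
The copies are edge-disjoint, so Theorem 2.2(3) gives $u(\delta(X))\ge Z$ for an integer
$$Z=\Theta(\kappa s\sqrt R).$$
Thus the gap is $Z/Y=\Omega(s\sqrt R/\log^{3/2}R)$.

*Problem (FR).* Let $T_0$ be the number of terminals above. Join each terminal other than $v^*$ to $v^*$ by an edge of capacity $1/T_0$. Then add $W=ZT_0$ new nodes, join each to $v^*$ by an edge of capacity $Z$, and put the new nodes into every commodity.

If $\varphi$ is satisfiable, then the complement of the set constructed above is feasible and has ratio at most $(Y+1)/W$.

If $\varphi$ is unsatisfiable, consider a feasible set $S$ that contains a terminal. There are three cases.

- The cut of $S$ separates some new node from $v^*$. Then $u(\delta(S))\ge Z$.
- The set $S$ contains $v^*$ and all new nodes. Then its complement meets every original commodity, so $u(\delta(S))\ge Z$.
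- The set $S$ contains neither $v^*$ nor a new node. Then each terminal in $S$ contributes at least $1/T_0$ to the cut.

In the first two cases the ratio is at least $Z/(W+T_0)\ge Z/(2W)$. In the third it is at least $1/T_0=Z/W$. So the gap is again $\Omega(s\sqrt R/\log^{3/2}R)$.

*Parameters.* The following bounds hold for all three problems. For $s=R^3$, we have $\log(k+T)=O(R^3\log^3R)$, and the gap is $\Omega(R^{7/2}/\log^{3/2}R)$. For $s=R^5$, we have $\log(k+n)=O(R^5\log^3R)$, and the gap is $\Omega(R^{11/2}/\log^{3/2}R)$. For large $N$, these gaps exceed the guarantees in (a) and (b), respectively. An algorithm with either guarantee would therefore decide satisfiability in time $2^{R^{O(1)}}=2^{(\log N)^{O(1)}}$. □

## 3 Tables of questions

In this section, we construct random tables of questions from $\varphi$, and a random move that changes a table slightly. If $\varphi$ is satisfiable, the tables have valid labelings that hardly change under a move. We show that otherwise no such stable choice exists, even if signed combinations of valid labelings are allowed.

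### 3.1 The basic game

By the PCP theorem [AS 98, ALMSS 98], we may replace $\varphi$ in polynomial time by an equisatisfiable formula with three distinct variables in each clause, and with the following gap. If the formula is unsatisfiable, then every assignment violates at least an $\epsilon_0$ fraction of the clauses, where $\epsilon_0>0$ is an absolute constant.

A *question* $a$ is a tuple of $\ell$ independent, uniformly random clauses. An *answer* to $a$ specifies a satisfying assignment for each of these clauses separately. We identify the answers with $\Sigma=[7]^\ell$.

A random *pivot* $w$ for $a$ is chosen independently in each coordinate. It is blank with probability $1/2$, and otherwise it is a uniformly random variable of the clause. Let $\pi_{a,w}(\alpha)$ list the values that the answer $\alpha$ gives to the nonblank coordinates of $w$.

A random *link* is a triple $(a,w,a')$, where $(a,w)$ is drawn as above and $a'$ is an independent sample from the distribution of $a$ given $w$. Answers $\alpha,\alpha'$ *agree* on this link if $\pi_{a,w}(\alpha)=\pi_{a',w}(\alpha')$.

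For a nonnegative function $f$ of a question and an answer, put $\bar f(a)=\sum_\alpha f(a,\alpha)$.

**Lemma 3.1** *One can choose $\ell=O(\log R)$ so that, if $\varphi$ is unsatisfiable, then all nonnegative $f,f'$ satisfy*
$$\mathbb E_{(a,w,a')}\sum_{\alpha,\alpha'\text{ agree}}f(a,\alpha)f'(a',\alpha')\ \le\ R^{-5}\cdot\frac{\mathbb E\,\bar f^{\,2}+\mathbb E\,\bar f'^{\,2}}{2}.$$

**Proof** Define
$$(Pf)(w,\xi)=\mathbb E\Big[\sum_{\alpha:\,\pi_{a,w}(\alpha)=\xi}f(a,\alpha)\ \Big|\ w\Big],\qquad \|Pf\|^2=\mathbb E_w\sum_\xi (Pf)(w,\xi)^2 .$$
The left side in the lemma is the inner product of $Pf$ and $Pf'$. So it suffices to prove $\|Pf\|^2\le\lambda^\ell\,\mathbb E\bar f^{\,2}$ for an absolute constant $\lambda<1$.

First let $\ell=1$, and let $P_1$ be the same operator with $w$ conditioned to be nonblank. Then
$$\|Pf\|^2=\tfrac12(\mathbb E\bar f)^2+\tfrac12\|P_1f\|^2 .$$
Jensen's inequality gives $\|P_1f\|^2\le\mathbb E\bar f^{\,2}$ for every $f\ge0$. Normalize $\mathbb E\bar f^{\,2}=1$, and write $f=\bar f\cdot f_0$, where each $f_0(a,\cdot)$ is a probability vector.

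Assign to each variable $w$ a value $\xi$ that maximizes $(P_1f_0)(w,\xi)$. On a violated clause, every answer differs from this assignment in at least one variable. Hence
$$\|P_1f_0\|^2\le\mathbb E_w\max_\xi(P_1f_0)(w,\xi)\le1-\epsilon_0/3.$$
Since $f\le f_0+|\bar f-1|f_0$ and $\mathbb E(\bar f-1)^2=2-2\,\mathbb E\bar f$, we get
$$\|P_1f\|\le 1-\epsilon_0/6+\sqrt{2-2\,\mathbb E\bar f}.$$
Thus either $\mathbb E\bar f\le1-\epsilon_0^2/288$ or $\|P_1f\|\le1-\epsilon_0/12$. Both quantities are at most 1, so the required $\lambda$ exists.

For general $\ell$, both $P$ and the summation operator $f\mapsto\bar f$ are tensor powers of their one-coordinate versions, and these preserve nonnegativity. Replace $P$ by summation in one coordinate at a time, applying the case $\ell=1$ with the other coordinates fixed. Each replacement gives a factor $\lambda$. □

### 3.2 Valid labelings are unstable

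There are $R$ players. A random *table* $x$ consists of an independent link $(a_{ij},w_{ij},a_{ji})$ for each pair $i<j$, where we set $w_{ji}=w_{ij}$. Player $i$ holds the questions $a_{ij}$, $j\ne i$.

A *labeling* $\sigma$ has an entry $\sigma_{ij}\in\Sigma$ for each ordered pair $i\neq j$. Its $i$th *row* is $\sigma_i=(\sigma_{ij})_{j\ne i}$. Let $\mathcal L$ be the set of all labelings, so that $\log|\mathcal L|=O(R^2\log R)$. A labeling is *valid* for $x$ if $\sigma_{ij}$ and $\sigma_{ji}$ agree on their link, for every pair. Let $\mathcal L_x$ be the set of valid labelings.

A *move* chooses a uniformly random player $j$. For every $i\ne j$, it keeps $a_{ij}$ and redraws $(w_{ij},a_{ji})$ from its distribution given $a_{ij}$. The resulting table is always denoted by $x'$. For each fixed $j$, it has the same distribution as $x$.

Let $m=O(\log R)$ be an even integer with $0.9^m\le1/R$. For $I\in[R]^m$, let $\sigma_I$ be the tuple of rows indexed by $I$. An *atom* is a pair $(I,y)$, where $y$ is an $m$-tuple of rows. For $p\in\Re^{\mathcal L}$, put
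$$p(I,y)=\sum_{\sigma:\,\sigma_I=y}p(\sigma).$$
Let $\Phi p$ be the vector with coordinates $R^{-m/2}p(I,y)$. Then
$$\|\Phi p\|^2=\mathbb E_I\sum_y p(I,y)^2,$$
where $I$ is uniform. The columns $\Phi_\sigma$ of the rational matrix $\Phi$ are unit vectors. If $\sigma$ and $\tau$ differ in at most one row, then
$$\|\Phi_\sigma-\Phi_\tau\|^2\le2\big(1-(1-1/R)^m\big)\le 2m/R. \tag{1}$$

A *valid family* assigns to each table $x$ a vector $p_x\in\Re^{\mathcal L}$ supported on $\mathcal L_x$. Its entries may have either sign.

**Lemma 3.2** *If $\varphi$ is unsatisfiable, then every valid family satisfies*
$$\mathbb E\|\Phi p_x\|^2\ \le\ 40\,\mathbb E\|\Phi p_x-\Phi p_{x'}\|^2+\frac4R\,\mathbb E\|p_x\|_1^2 .$$

**Proof** Let $p^j_x=\mathbb E[p_{x'}\mid x,j]$. Say that player $j$ *preserves* the atom $(I,y)$ at $x$ if
$$|p_x^j(I,y)|\ge\tfrac12|p_x(I,y)|.$$
Call an atom *light* at $x$ if $|p_x(I,y)|\le\|p_x\|_1/R$. An atom that is not light is *stable* if at least $0.9R$ players preserve it, and *unstable* otherwise. We bound the contribution of each kind to $\|\Phi p_x\|^2$.

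The light atoms contribute at most $\|p_x\|_1^2/R$, since $\sum_y|p_x(I,y)|\le\|p_x\|_1$ for each $I$.

An unstable atom satisfies $p_x(I,y)^2\le40\,\mathbb E_j\,(p_x(I,y)-p^j_x(I,y))^2$. By Jensen's inequality, the unstable atoms contribute at most
$$40\,\mathbb E_j\|\Phi p_x-\Phi p_x^j\|^2\le40\,\mathbb E\big[\|\Phi p_x-\Phi p_{x'}\|^2\mid x\big].$$

The stable atoms contribute at most
$$\|p_x\|_1\sum_\sigma|p_x(\sigma)|\cdot\Pr_I[(I,\sigma_I)\text{ is stable}].$$
Call $x$ *bad* if this probability exceeds $0.9^m$ for some $\sigma\in\mathcal L_x$. The contribution is at most $\|p_x\|_1^2/R$ when $x$ is not bad, and it is always at most $\|p_x\|_1^2$. It remains to show that
$$\mathbb E\big[\mathbf 1_{x\text{ bad}}\,\|p_x\|_1^2\big]\le\frac2R\,\mathbb E\|p_x\|_1^2. \tag{2}$$

Let $x$ be bad, with witness $\sigma$. More than $0.9R$ players occur in tuples $I$ for which $(I,\sigma_I)$ is stable, because otherwise these tuples would have probability at most $0.9^m$. For each such player $i$, fix one such tuple $I$ containing $i$. Draw an arc $j\to i$ from every $j$ that preserves $(I,\sigma_I)$. Counting loops, this gives at least $0.81R^2>R(R+1)/2$ arcs. Hence two distinct players are joined in both directions.

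For $i\neq j$, define
$$f_{ij}(x,\alpha)=\mathbb E\Big[\sum_{\tau:\,\tau_{ij}=\alpha}|p_{x'}(\tau)|\ \Big|\ x,j\Big].$$
If there is an arc $j\to i$, then
$$f_{ij}(x,\sigma_{ij})\ge|p^j_x(I,\sigma_I)|\ge\|p_x\|_1/(2R).$$
Since $\sigma$ is valid, we conclude that every table $x$ satisfies
$$\mathbf 1_{x\text{ bad}}\,\|p_x\|_1^2\ \le\ 4R^2\sum_{i<j}\ \sum_{\alpha,\alpha'\text{ agree on link }ij}f_{ij}(x,\alpha)\,f_{ji}(x,\alpha').$$

Fix $i<j$, and fix all links other than $ij$. Then $f_{ij}(x,\cdot)$ depends only on $a_{ij}$, because a move of player $j$ redraws the rest of this link. Likewise, $f_{ji}(x,\cdot)$ depends only on $a_{ji}$. So Lemma 3.1 applies to the inner sum.

Moreover, $\sum_\alpha f_{ij}(x,\alpha)=\mathbb E[\|p_{x'}\|_1\mid x,j]$. The mean square of this quantity over all $x$ is at most $\mathbb E\|p_x\|_1^2$, and the same holds for $f_{ji}$. Hence each inner sum has expectation at most $R^{-5}\,\mathbb E\|p_x\|_1^2$. There are at most $R^2/2$ pairs, and (2) follows. □

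### 3.3 Reducing the dimension

We need the deterministic form of the Johnson–Lindenstrauss lemma.

**Proposition 3.3** [EIO 02] *Given a set $\mathcal Y$ of at least two rational vectors, one can compute in polynomial time a rational matrix $J$ with $O(\log|\mathcal Y|)$ rows such that $\|y\|\le\|Jy\|\le2\|y\|$ for all $y\in\mathcal Y$.*

Apply this to the vectors $\Phi q$, where $q$ is an integer vector with $\|q\|_1\le R$. There are at most $(2|\mathcal L|+1)^R$ of them. Thus $C=J\Phi$ has
$$d=O(R^3\log R)$$
rows. Its columns $c_\sigma$ satisfy
$$1\le\|c_\sigma\|\le2,\qquad\|c_\sigma-c_\tau\|\le2\|\Phi_\sigma-\Phi_\tau\|. \tag{3}$$

The error term in the next lemma is linear in $\|p_x\|_1$. This will allow us to charge it to the capacity of a cut.

**Lemma 3.4** *Suppose that $\varphi$ is unsatisfiable. If a valid family has $\|Cp_x\|\le B$ for all $x$, then*
$$\mathbb E\|Cp_x\|^2\ \le\ 480\,\mathbb E\|Cp_x-Cp_{x'}\|^2+O(B/\sqrt R)\,\mathbb E\|p_x\|_1 .$$

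**Proof** We first compare $C$ with $\Phi$ by Maurey's sampling argument [Pi 81]. Let $\|p\|_1=1$. Choose $\sigma$ with probability $|p(\sigma)|$, and take its unit coordinate vector with the sign of $p(\sigma)$. Let $q$ be the average of $R$ independent such vectors.

Then $\mathbb Eq=p$. Since $Rq$ is an integer vector with $\|Rq\|_1\le R$, we have $\|\Phi q\|\le\|Cq\|\le2\|\Phi q\|$. By Jensen's inequality and independence,
$$\|\Phi p\|^2\le\mathbb E\|Cq\|^2\le\|Cp\|^2+4/R,\qquad \|Cp\|^2\le4\,\mathbb E\|\Phi q\|^2\le4\|\Phi p\|^2+4/R.$$
For general $p$, the two error terms become $4\|p\|_1^2/R$.

Apply the first bound to $p_x-p_{x'}$ and the second to $p_x$. Lemma 3.2 then shows that every valid family satisfies
$$\mathbb E\|Cp_x\|^2\le160\,\mathbb E\|Cp_x-Cp_{x'}\|^2+O(1/R)\,\mathbb E\|p_x\|_1^2. \tag{4}$$

Now let $\tilde p_x=p_x$ if $\|p_x\|_1\le B\sqrt R$, and let $\tilde p_x=0$ otherwise. Put $\eta_x=B\|p_x\|_1/\sqrt R$. Both $\|Cp_x-C\tilde p_x\|^2$ and $\|\tilde p_x\|_1^2/R$ are at most $\eta_x$. Also,
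$$\|Cp_x\|^2\le\|C\tilde p_x\|^2+\eta_x,\qquad\|C\tilde p_x-C\tilde p_{x'}\|^2\le3\big(\|Cp_x-Cp_{x'}\|^2+\eta_x+\eta_{x'}\big).$$
Applying (4) to the family $\tilde p_x$ proves the lemma. □

## 4 A gap for the rooted ratio problem

We now prove Theorem 2.2.

### 4.1 Construction

Let $r=\lceil\log R\rceil$. Throughout, $g=(g_1,\dots,g_r)$ is a standard Gaussian vector in $(\Re^d)^r$, independent of the tables. Besides the root $v^*$, the graph $H$ has two kinds of nodes.

*Cell nodes.* For a table $x$, the hyperplanes
$$\{g:\langle g_b,c_\sigma\rangle=0\},\qquad b\in[r],\ \sigma\in\mathcal L_x,$$
divide $(\Re^d)^r$ into open cells. There is a node $(x,K)$ for each table $x$ and each of its cells $K$. We write $[g]_x$ for the node whose cell contains $g$. It is defined with probability one.

*Grid nodes.* Let $L=dR^2$. The *grid* consists of the points of $[-L,L]^{rd}$ whose coordinates are multiples of $1/L$. There is a node $(x,z)$ for each table $x$ and each grid point $z$. We write $\hat g$ for the grid point nearest to $g$.

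A random *group* is obtained by drawing $x$ and $g$, and taking the grid nodes
$$\big(x,(\pm\hat g_1,\dots,\pm\hat g_r)\big)$$
for all $2^r$ choices of signs.

There are four kinds of edges. Capacities of parallel edges are added, and loops are discarded.

- *Facet edges.* If two cells of a table $x$ share a facet, join their nodes. The capacity is $2^r\Pr[x]$ times the Gaussian area of the facet. Here the Gaussian area is the surface integral of the standard Gaussian density.
- *Move edges.* Distribute total capacity $2^r\sqrt R$ over the node pairs, according to the distribution of $([g]_x,[g]_{x'})$.
- *Rounding edges.* Distribute total capacity $2^r\sqrt R$ according to the distribution of $([g]_x,(x,\hat g))$.
- *Root edges.* Distribute total capacity $2^r$ according to the distribution of $([g]_x,v^*)$.

**Proof** (Theorem 2.2, part 1 and running time) There are $N^{O(\ell R^2)}=2^{O(R^3\log R)}$ tables, and $(2L^2+1)^{rd}=2^{O(R^3\log^3R)}$ grid points. This bounds the number of groups and the number of nodes in groups. Each table has at most $(|\mathcal L|+1)^{rd}=2^{O(R^5\log^3R)}$ cells. The cells and facets can be listed in time $2^{R^{O(1)}}$, by inserting the hyperplanes one at a time and using linear programming.

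It remains to make the capacities rational. The Gaussian area of a facet equals $(2\pi)^{-1/2}$ times the Gaussian measure of the orthogonal cylinder over it. So every capacity is a weighted sum of Gaussian measures of rational polyhedra. These polyhedra have dimension $R^{O(1)}$ and are defined by $2^{R^{O(1)}}$ inequalities.

For any fixed $c$, a Riemann sum computes such a measure within $2^{-R^c}$ in time $2^{R^{O(1)}}$. Indeed, truncate to a cube of side $R^{O(1)}$ and use mesh $2^{-R^{O(1)}}$. The boxes that meet a defining hyperplane then have negligible total measure.

We may therefore round all capacities *up* to rationals, with total increase at most 1. This preserves parts 2 and 3, so below we work with the exact capacities. □

### 4.2 Satisfiable formulas

**Proof** (Theorem 2.2, part 2) Answer every question according to one satisfying assignment. This gives labelings $\sigma(x)\in\mathcal L_x$ such that $\sigma(x)$ and $\sigma(x')$ differ in at most one row. Let $X$ consist of the cell nodes and grid nodes of each table $x$ that lie in the cone
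$$\{g:\langle g_b,c_{\sigma(x)}\rangle\ge0\text{ for all }b\in[r]\}.$$
A suitable choice of signs shows that $X$ meets every group. We bound the four kinds of edges in $\delta(X)$.

The cone has Gaussian measure $2^{-r}$, so the root edges contribute 1. Its boundary has Gaussian area $r2^{1-r}/\sqrt{2\pi}$, so the facet edges contribute at most $r$.

By (1) and (3), the angle $\theta$ between $c_{\sigma(x)}$ and $c_{\sigma(x')}$ is $O(\sqrt{m/R})$. Their inner products with $g_b$ have different signs with probability $\theta/\pi$ [GW 95]. The blocks $g_b$ are independent, so $g$ lies in exactly one of the two cones with probability at most $r2^{1-r}\theta/\pi$. Hence the move edges contribute $O(r\sqrt m)$.

Finally, by Chebyshev's inequality, $g_b$ lies in $[-L,L]^d$ except with probability $d/L^2\le R^{-2}$. When it does, $\|g_b-\hat g_b\|\le R^{-2}$. So rounding changes the truth of $\langle g_b,c_{\sigma(x)}\rangle\ge0$ with probability at most $2R^{-2}$. The rounding edges contribute at most $2^r\sqrt R\cdot2rR^{-2}=O(1)$.

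The total is $O(r\sqrt m)=O(\log^{3/2}R)$. □

### 4.3 Unsatisfiable formulas

Fix any set $X\not\ni v^*$. Let $h_x(g)=1$ if $[g]_x\in X$, and let $h_x(g)=0$ otherwise. Let $\mathcal F_x$ be the set of facets of table $x$ that separate a cell in $X$ from a cell outside $X$. Let $\mathrm{per}(h_x)$ be their total Gaussian area.

**Lemma 4.1** *If $\varphi$ is unsatisfiable, then*
$$\mathbb E_x\,\mathrm{Var}(h_x)\ \le\ 480\,\Pr[h_x(g)\ne h_{x'}(g)]+O(1/\sqrt R)\,\mathbb E_x\,\mathrm{per}(h_x).$$

**Proof** For a bounded function $h$ and $0<\rho<1$, define
$$D_\rho h(z)=\frac1\rho\,\nabla_z\,\mathbb E_g\,h\big(\rho z+\sqrt{1-\rho^2}\,g\big).$$
Let $z$ be standard Gaussian, and let $W_i$ be the squared norm of the degree-$i$ part of the Hermite expansion of $h$. Then $\mathbb E_z\|D_\rho h(z)\|^2=\sum_{i\ge1}i\rho^{2i-2}W_i$. Therefore,
$$\mathrm{Var}(h)=\int_0^12\rho\;\mathbb E_z\|D_\rho h(z)\|^2\,d\rho. \tag{5}$$

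We compute $D_\rho h_x(z)$ in two ways. First, differentiating the Gaussian density gives
$$D_\rho h_x(z)=(1-\rho^2)^{-1/2}\;\mathbb E_g\big[g\,h_x(\rho z+\sqrt{1-\rho^2}\,g)\big].$$
Taking inner products with unit vectors shows that $\|D_\rho h_x(z)\|\le B_\rho$, where $B_\rho=(1-\rho^2)^{-1/2}$.

Second, let $\psi_z(y)$ be the density of $\rho z+\sqrt{1-\rho^2}\,g$ at the point $y$. Then $\nabla_z\psi_z=-\rho\nabla_y\psi_z$. Apply the divergence theorem to each cell of table $x$ that lies in $X$. The terms for a facet between two such cells cancel, and we obtain
$$D_\rho h_x(z)=\sum_{F\in\mathcal F_x}\nu_F\int_F\psi_z ,$$
where $\nu_F$ is the unit normal of $F$ that points into the cell in $X$.

Each $\nu_F$ equals $\pm c_\sigma/\|c_\sigma\|$ in one block, for some $\sigma\in\mathcal L_x$, and is zero in the other blocks. Hence, for fixed $\rho$ and $z$, the $b$th block of $D_\rho h_x(z)$ equals $Cp_{x,b}$, where $(p_{x,b})_x$ is a valid family. Since $\|c_\sigma\|\ge1$,
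$$\sum_b\|p_{x,b}\|_1\le\sum_{F\in\mathcal F_x}\int_F\psi_z .$$

Apply Lemma 3.4 to each of these $r$ families, with $B=B_\rho$. Sum over $b$, and then average over $z$. Since $\mathbb E_z\psi_z$ is the standard Gaussian density, we get
$$\mathbb E\|D_\rho h_x(z)\|^2\le480\,\mathbb E\|D_\rho(h_x-h_{x'})(z)\|^2+O(B_\rho/\sqrt R)\,\mathbb E_x\,\mathrm{per}(h_x).$$
Now multiply by $2\rho$ and integrate. The lemma follows from (5), because $\int_0^12\rho B_\rho\,d\rho=2$ and $\mathrm{Var}(h_x-h_{x'})\le\Pr_g[h_x(g)\ne h_{x'}(g)]$. □

**Proof** (Theorem 2.2, part 3) Let $U=2^{-r}u(\delta(X))$ and $\mu_x=\mathbb E_g\,h_x(g)$. The four kinds of edges give, in order,
$$\mathbb E\,\mathrm{per}(h_x)\le U,\qquad\Pr[h_x(g)\ne h_{x'}(g)]\le\frac U{\sqrt R},$$
$$\Pr[h_x(g)\ne\mathbf 1_X(x,\hat g)]\le\frac U{\sqrt R},\qquad\mathbb E\,\mu_x\le U.$$
By Lemma 4.1,
$$\mathbb E[\mu_x(1-\mu_x)]=O(U/\sqrt R).$$

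The group of $(x,g)$ consists of the roundings of the $2^r$ vectors $(\pm g_1,\dots,\pm g_r)$. Each of these vectors is standard Gaussian. If the group meets $X$, then one of them either has $h_x=1$ or has its rounding edge in $\delta(X)$. Union bounds give
$$\Pr[\text{the group meets }X]\le\mathbb E\min(1,2^r\mu_x)+2^rU/\sqrt R .$$

By treating the cases $\mu\le1/2$ and $\mu>1/2$ separately, we see that
$$\min(1,2^r\mu)\le2^{r+1}\mu(1-\mu)+2\mu\qquad(0\le\mu\le1).$$
Since $2^r\ge R$, it follows that
$$\Pr[\text{the group meets }X]\le O(2^rU/\sqrt R)+2U=O\big(u(\delta(X))/\sqrt R\big).\qquad □$$

## 5 Conclusions

We leave two questions open. First, what is the right exponent of $\log(k+T)$ for the Steiner multicut problem? Theorem 2.1 and [GNR 10] place it between $7/6$ and $2$, assuming $\mathbf{NP}\not\subseteq\mathbf{QP}$. Our exponent comes from the dimension $d\approx R^3$, in which a factor $R^2$ pays for one link per pair of players. Tables that satisfy Lemma 3.2 with polynomially shorter labelings and questions would improve it.

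Second, how small can the commodities be? Ours grow with the set covering instance. We do not know the smallest $t$ for which a superlogarithmic lower bound holds.
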